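\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\title{A short proof of the exact rate of the mean Wasserstein distance for Gaussian samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berthet and Fort proved that the expected $W_2$ distance between the standard normal law and the empirical law of an $n$-sample is equivalent to $\sqrt{\log\log n/n}$, and that the expected square is equivalent to $\log\log n/n$. We give a short elementary proof. The expected square is exactly twice the integrated relative error of the Bernstein polynomial of a concave function, and one Taylor expansion evaluates it. The argument also gives an explicit error bound for every $n\geqslant2$, and the next term of the expansion.
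\end{abstract}

{\bf AMS} Subject Classification: 62G30 ; 62G20 ; 60F25 ; 41A10

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n$ be independent standard normal variables, with distribution function $\Phi$ and density $\varphi$, and let $\F_n$ be their empirical distribution function. This note is about the mean of
\[
W_2^2(\F_n,\Phi)=\int_0^1\left(\F_n^{-1}(u)-\Phi^{-1}(u)\right)^2du
\]
and of its square root. Put $h=\varphi\circ\Phi^{-1}$ and, for $n\geqslant2$,
\[
J_n=\int_{1/n}^{1-1/n}\frac{u(1-u)}{h^2(u)}\,du .
\]
It follows from Theorem 4.6 of del Barrio, Gin\'e and Utzet \cite{BGU05}, see also \cite{BCMR99}, that
\begin{equation}\label{weak}
nW_2^2(\F_n,\Phi)-J_n\quad\text{converges in distribution.}
\end{equation}
Bobkov and Ledoux \cite[Corollary 6.14]{BL19} showed that $\E(W_2^2(\F_n,\Phi))$ has order $\log\log n/n$. Truncating integrals such as $J_n$ at a level of order $1/n$ was proposed in \cite{CDS19} as a heuristic for mean matching costs. The exact constant in the Gaussian case is due to Berthet and Fort \cite{BF20}. They cut each half of $(0,1)$ into four ranges. In the outer three they use the moments of the extreme order statistics. In the inner one they linearize the quantile process and control the errors by the Koml\'os--Major--Tusn\'ady approximation and Gaussian tail bounds. Their theorem can also be derived from \eqref{weak} and a variance bound, but this leaves the analysis of the quantile process inside the proof of \eqref{weak}.

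The proof below uses none of these results. We expand the square and sum by parts before making any approximation. This gives the identity
\begin{equation}\label{key}
\E\left(W_2^2(\F_n,\Phi)\right)=2\int_0^1\left(1-\frac{B_nh(u)}{h(u)}\right)du,
\qquad
B_nh(u)=\sum_{k=0}^n\binom nk u^k(1-u)^{n-k}\,h\!\left(\frac kn\right),
\end{equation}
where $h(0)=h(1)=0$. Since $h$ is concave and nonnegative, the integrand lies between $0$ and $1$. The two end intervals of length $1/n$ therefore contribute at most $4/n$, and no order statistic has to be estimated. On the remaining interval it is enough to know the first four moments of the binomial law. Apart from these, we need only the usual equivalent of the normal tail and, to pass from $W_2^2$ to $W_2$, the Gaussian Poincar\'e inequality.

The separate ingredients are classical. Expanding the square is what links $W_2$ to correlation tests of normality \cite{BCMR99}. Summation by parts is a standard device for linear combinations of order statistics, and taking its expectation amounts to Pearson's formula for mean spacings \cite{Pearson}. Lemma \ref{taylor} is a quantitative form, adapted to $h$, of Voronovskaya's theorem on Bernstein polynomials, see \cite{Lorentz}. The concavity of $h$, and the Poincar\'e inequality as a bound on the fluctuations of $W_2$, are both exploited in \cite{BL19}. What we have not seen elsewhere is the derivation of the sharp asymptotics from \eqref{key}.

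\section{The results}

Our main purpose is to reprove the following statement, which is Theorem 1 of \cite{BF20}.

\begin{theorem}[Berthet and Fort]\label{main}
For an i.i.d.\ standard normal sample,
\begin{align*}
\lim_{n\to+\infty}\frac{n}{\log\log n}\,\E\left(W_2^2(\F_n,\Phi)\right)&=1,\\
\lim_{n\to+\infty}\sqrt{\frac{n}{\log\log n}}\,\E\left(W_2(\F_n,\Phi)\right)&=1.
\end{align*}
\end{theorem}

\begin{remark}
The proof is not asymptotic in nature. For every $n\geqslant2$ it gives
\[
\left|n\,\E\left(W_2^2(\F_n,\Phi)\right)-J_n\right|\leqslant4+4\pi .
\]
\end{remark}

\noindent A few more lines show that the centering in \eqref{weak} differs from the mean by a vanishing amount.

\begin{theorem}\label{second}
As $n\to+\infty$ we have $n\,\E\left(W_2^2(\F_n,\Phi)\right)-J_n\to0$.
\end{theorem}

\begin{remark}
According to Bickel and van Zwet \cite{BvZ78}, as quoted in \cite{BF20}, $J_n=\log\log n+\log2+\gamma_0+o(1)$, where $\gamma_0$ is Euler's constant. With this evaluation, which we use nowhere else, Theorem \ref{second} becomes
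\[
n\,\E\left(W_2^2(\F_n,\Phi)\right)=\log\log n+\log2+\gamma_0+o(1).
\]
\end{remark}

\begin{remark}
The paper \cite{BF20} has a separate statement, Theorem 5 of the arXiv version, on samples of standard normal pairs $(X,Y)$ with correlation $0<|\rho|<1$. We do not reprove it, because it cannot hold as stated. It asserts in particular that a certain limiting variable has finite mean, and that mean is
\[
2\int_0^1\frac{u-C_\rho(u)}{h^2(u)}\,du,\qquad C_\rho(u)=\mathbb P\left(X\leqslant\Phi^{-1}(u),\,Y\leqslant\Phi^{-1}(u)\right).
\]
Put $a=\sqrt{2/(1+\rho)}>1$. As $u\to0$,
\[
C_\rho(u)\leqslant\mathbb P\left(X+Y\leqslant2\Phi^{-1}(u)\right)=\Phi\left(a\Phi^{-1}(u)\right)=o(u).
\]
The integrand is thus equivalent to $u(1-u)/h^2(u)$ at $0$, and the integral diverges since $J_n\to+\infty$. This does not affect Theorem \ref{main}.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

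With $h(0)=h(1)=0$, the function $h$ is continuous on $[0,1]$ and satisfies $h(1-u)=h(u)$. On $(0,1)$ it is positive, and
\[
h'=-\Phi^{-1},\qquad h''=-1/h .
\]
So $h$ is concave. In particular $h(u)\geqslant2u\,h(1/2)$ for $0<u\leqslant1/2$, that is,
\begin{equation}\label{chord}
u^2/h^2(u)\leqslant\pi/2,\qquad 0<u\leqslant1/2 .
\end{equation}
For $0<u<1$ let $V=V_{n,u}$ be a random variable such that $nV$ is binomial with parameters $n$ and $u$, and set
\[
\Delta_n(u)=1-\frac{\E(h(V))}{h(u)}=1-\frac{B_nh(u)}{h(u)} .
\]

\begin{lemma}\label{identity}
We have $0\leqslant\Delta_n\leqslant1$ and
\[
\E\left(W_2^2(\F_n,\Phi)\right)=2\int_0^1\Delta_n(u)\,du=4\int_0^{1/2}\Delta_n(u)\,du .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{identity}.}
Jensen's inequality gives $0\leqslant\E(h(V))\leqslant h(u)$, which is the first claim. Let $Z_1\leqslant\dots\leqslant Z_n$ be the ordered sample, so that $\F_n^{-1}=Z_i$ on $((i-1)/n,i/n]$. Since $\Phi^{-1}=-h'$ and $h(0)=h(1)=0$,
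\[
\int_0^1\F_n^{-1}\Phi^{-1}\,du
=\sum_{i=1}^nZ_i\left(h\!\left(\tfrac{i-1}n\right)-h\!\left(\tfrac in\right)\right)
=\sum_{i=1}^{n-1}h\!\left(\tfrac in\right)(Z_{i+1}-Z_i)
=\int_\R h(\F_n(x))\,dx .
\]
Expanding the square therefore gives
\[
W_2^2(\F_n,\Phi)=\frac1n\sum_{i=1}^nX_i^2+1-2\int_\R h(\F_n(x))\,dx .
\]
Now $\F_n(x)$ has the law of $V_{n,\Phi(x)}$. By Tonelli's theorem and the substitution $u=\Phi(x)$, $dx=du/h(u)$,
\[
\E\left(W_2^2(\F_n,\Phi)\right)=2-2\int_0^1\frac{\E(h(V_{n,u}))}{h(u)}\,du=2\int_0^1\Delta_n(u)\,du .
\]
Finally $\Delta_n(1-u)=\Delta_n(u)$, because $h$ is symmetric and $V_{n,1-u}$ has the law of $1-V_{n,u}$. $\quad\square$

\begin{lemma}\label{taylor}
For $0<u\leqslant1/2$,
\[
2\Delta_n(u)=\frac{u(1-u)}{n\,h^2(u)}+R_n(u),
\qquad\text{where}\qquad
|R_n(u)|\leqslant\frac{u^2}{h^2(u)}\,\frac{\sqrt{1+3nu}}{(nu)^2}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{taylor}.}
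For $v,t\in(0,1)$ put $w_t=u+t(v-u)$. By concavity, the slope of any chord of $h$ with an endpoint at $u$ lies between $-h(u)/(1-u)$ and $h(u)/u$, the slopes of the chords ending at $1$ and at $0$. Concavity also gives $h(w_t)\geqslant(1-t)h(u)+t\,h(v)$. As $u\leqslant1/2$ and $h\geqslant0$, we obtain
\[
|h(u)-h(w_t)|\leqslant\frac{h(u)}{u}\,t\,|v-u|,\qquad h(w_t)\geqslant(1-t)h(u).
\]
Since $h''=-1/h$, Taylor's formula with integral remainder can be written
\[
2h(u)\bigl(h(u)+h'(u)(v-u)-h(v)\bigr)-(v-u)^2
=2(v-u)^2\int_0^1(1-t)\,\frac{h(u)-h(w_t)}{h(w_t)}\,dt .
\]
The integrand is at most $t|v-u|/u$ in absolute value. Hence the left side is at most $|v-u|^3/u$ in absolute value, and by continuity this holds for $v=0$ and $v=1$ as well. Put $v=V$ and take expectations. As $\E(V)=u$ and $\Var(V)=u(1-u)/n$, we get
\[
h^2(u)\,|R_n(u)|\leqslant\frac{\E\left(|V-u|^3\right)}{u}.
\]
The variable $n(V-u)$ is a sum of $n$ independent centered variables whose second and fourth moments are at most $u$. Its second moment is thus at most $nu$ and its fourth moment is at most $nu+3(nu)^2$. By the Cauchy--Schwarz inequality $\E(|V-u|^3)\leqslant u\sqrt{1+3nu}/n^2$, and the lemma follows. $\quad\square$

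\subsection{Proof of Theorem \ref{main}}

\noindent\textbf{Step 1.} Let $n\geqslant2$. Split the last integral of Lemma \ref{identity} at $u=1/n$, apply Lemma \ref{taylor} on $[1/n,1/2]$, and write $u=s/n$. This gives
\begin{equation}\label{split}
n\,\E\left(W_2^2(\F_n,\Phi)\right)-J_n=4\int_0^1\Delta_n(s/n)\,ds+2\int_1^{n/2}R_n(s/n)\,ds .
\end{equation}
In the first integral $0\leqslant\Delta_n\leqslant1$. In the second, \eqref{chord} and $\sqrt{1+3s}\leqslant2\sqrt s$ give $|R_n(s/n)|\leqslant\pi s^{-3/2}$. Hence
\begin{equation}\label{bounded}
\left|n\,\E\left(W_2^2(\F_n,\Phi)\right)-J_n\right|\leqslant4+4\pi .
\end{equation}

\noindent\textbf{Step 2.} Recall that $1-\Phi(x)\sim\varphi(x)/x$ as $x\to+\infty$. For $x_n=\Phi^{-1}(1-1/n)$, taking logarithms gives $x_n^2\sim2\log n$. The same tail equivalent shows that the integrand below is equivalent to $1/x$, so
\[
J_n=2\int_0^{x_n}\frac{\Phi(x)(1-\Phi(x))}{\varphi(x)}\,dx\sim2\log x_n\sim\log\log n .
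\]
With \eqref{bounded} this proves the first limit.

\medskip

\noindent\textbf{Step 3.} The Gaussian Poincar\'e inequality, see \cite[Section 3.7]{BLM13}, implies that $\Var(f(X_1,\dots,X_n))\leqslant1$ for every $f:\R^n\to\R$ that is $1$-Lipschitz for the Euclidean norm. Let $f(x)$ be the value of $\sqrt n\,W_2(\F_n,\Phi)$ when the sample is $x\in\R^n$, and write $x_{(1)}\leqslant\dots\leqslant x_{(n)}$ for the ordered coordinates. By the triangle inequality in $L^2(0,1)$ and the rearrangement inequality,
\[
|f(x)-f(y)|^2\leqslant\sum_{i=1}^n(x_{(i)}-y_{(i)})^2\leqslant\sum_{i=1}^n(x_i-y_i)^2 .
\]
Therefore
\[
0\leqslant n\,\E\left(W_2^2(\F_n,\Phi)\right)-n\bigl(\E\left(W_2(\F_n,\Phi)\right)\bigr)^2\leqslant1,
\]
and the second limit follows from the first. $\quad\square$

\subsection{Proof of Theorem \ref{second}}

Fix $s>0$ and let $u=s/n$ with $n\to+\infty$. Then $u/h(u)\to0$, since $h(0)=0$ and $h'(0+)=+\infty$. By Lemma \ref{taylor} we have $R_n(s/n)\to0$ and
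\[
0\leqslant2\Delta_n(s/n)\leqslant\frac1s\,\frac{u^2}{h^2(u)}+|R_n(s/n)|\to0 .
\]
So both integrands in \eqref{split} tend to $0$ pointwise. By Step 1 they are dominated by $1$ on $(0,1)$ and by $\pi s^{-3/2}$ on $(1,+\infty)$, respectively. The dominated convergence theorem concludes the proof. $\quad\square$

\end{document}
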